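# Generalized Steepest Descent for Asymmetric Linear Systems: A Sharp Threshold for Undecidability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hammond and Magnanti proved that the generalized steepest descent algorithm solves a positive definite system $Mx=b$ when $M^2$ is positive definite. They verified this condition for matrices that are doubly diagonally dominant with constant $\sqrt2-1$. We determine how far both conditions can be relaxed. The dominance constant can be raised to $1/\sqrt2$. For every larger constant, we construct a single integer matrix for which it is undecidable whether the algorithm, run in exact arithmetic, converges from a given integer starting point. Undecidability likewise appears under every relaxation of the asymmetry bound that expresses the definiteness of $M^2$. The order of the matrix depends on the size of the relaxation.

KEYWORDS: steepest descent, asymmetric linear systems, diagonal dominance, undecidability, heteroclinic networks.

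## 1. INTRODUCTION

On a symmetric positive definite linear system, steepest descent always converges, and its search directions settle into an alternating pattern (Akaike [1959]). Hammond and Magnanti [1985] studied the method for asymmetric systems, where a one-dimensional variational inequality takes the place of line minimization. For linear systems, their algorithm is also known as the restarted full orthogonalization method FOM(1).

They showed that the iterates contract in a natural norm exactly when $M^2$ is positive definite, and they gave diagonal dominance conditions that imply this property. An iteration can converge without contracting, however. It is therefore reasonable to look for a finer test that predicts convergence when these conditions fail only slightly.

This paper shows that no such test exists for a given starting point. Below a threshold, which we identify, every run converges. Arbitrarily little above it, there is a fixed integer matrix on which the algorithm simulates a universal computer, with the starting point as input.

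The closest work on linear solvers that we know concerns irregular behavior. Embree [2003] exhibits the sensitivity of restarted GMRES to its initial residual. Faber, Liesen and Tichý [2022] study the limiting directions of restarted methods. Colbrook, Stepaniants and Townsend [2026] show that these directions need not settle for conjugate gradients with restart length at least four, although the iterates converge. Undecidability is known for richer classes of dynamics, such as saturated linear systems (Blondel et al. [2001]) and replicator dynamics (Andrade, Frongillo and Piliouras [2022]). Steepest descent leaves much less to design: its steps apply commuting matrices $I-\theta M$, and its only nonlinearity is the scalar $\theta$.

Section 2 states the results and proves the positive one. Section 3 shows that certain smooth systems can execute a counter program. Section 4 finds such a system inside the steepest descent iteration. Section 5 makes the matrix integral and diagonally dominant.

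Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and definiteness does not presuppose symmetry. For a positive definite $M$, let

$$\operatorname{asym}(M):=\max_{x\ne0}\frac{\|(M-M^T)x\|}{\|(M+M^T)x\|}.$$

For a matrix with positive diagonal, let

$$\operatorname{dom}(M):=\frac{\max_i\max\{\sum_{j\ne i}|M_{ij}|,\ \sum_{j\ne i}|M_{ji}|\}}{\min_i M_{ii}}.$$

## 2. BACKGROUND AND MOTIVATION

After a translation we may take $b=0$.

**Generalized Steepest Descent Algorithm for $Mx=0$**

Step 0: Choose $x^0$, and let $k=0$.

Step 1: Form the residual $r=Mx^k$. Terminate if it vanishes.

Step 2: Let $x^{k+1}=x^k-\dfrac{r^Tr}{r^TMr}\,r$. Increase $k$ and return to Step 1. □

Multiplying $M$ by a positive number does not change the iterates. For positive definite $M$, Hammond and Magnanti [1985, Theorem 1] prove convergence from every $x^0$ if $M^2$ is positive definite. By their Proposition 1, which they credit to Anstreicher, this condition is equivalent to $\operatorname{asym}(M)<1$. Their Theorem 2 verifies it when

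$$\operatorname{dom}(M)<(\sqrt2-1)\,\frac{\min_iM_{ii}}{\max_iM_{ii}}.$$

We first weaken this hypothesis.

**Proposition 1**

If $c=\operatorname{dom}(M)<1$, then $M$ is positive definite and $\operatorname{asym}(M)\le c/\sqrt{1-c^2}$. In particular, the algorithm converges from every starting point if $\operatorname{dom}(M)<1/\sqrt2$.

**Proof**

Scale $M$ so that $\min M_{ii}=1$. Its off-diagonal part $B$ satisfies $\|B\|^2\le\|B\|_1\|B\|_\infty\le c^2$, so $M$ is positive definite. Let $S$ and $K$ be the symmetric and skew parts of $B$, let $\|x\|=1$, and put $s=\|Sx\|$. Then

$$s^2+\|Kx\|^2=\tfrac12(\|Bx\|^2+\|B^Tx\|^2)\le c^2,\qquad \tfrac12\|(M+M^T)x\|\ge1-s.$$

The bound follows from $c^2(1-s)^2-(1-c^2)(c^2-s^2)=(s-c^2)^2\ge0$. □

Applied to the scaled matrix, the proposition also replaces $\sqrt2-1$ by $1/\sqrt2$ in their Theorem 4.

**Example 1**

Let $M=I-S/\sqrt2$, where $S$ is the cyclic shift on $R^8$. On one invariant plane, $M$ acts as $\frac12\begin{bmatrix}1&-1\\1&1\end{bmatrix}$. This is Hammond and Magnanti's Example 1, in which the iterates cycle through four points. Thus the constant $1/\sqrt2$ cannot be increased. □

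Our main result shows that much more than cycling occurs past this constant. Fix a program $\Pi$ with two counters $n_1,n_2$. Each instruction adds one to a counter, or branches on whether a counter is zero and decrements it if not, or halts. We can choose $\Pi$ so that halting from the input $(n_1,n_2)=(n,0)$ is undecidable (Minsky [1967, Chapter 14]).

**Theorem 1**

Let $1/\sqrt2<c<1$. There is a positive definite integer matrix $M$ with equal diagonal entries and $\operatorname{dom}(M)<c$ that has the following property. From any $n\ge0$ one can compute an integer vector $x^0$ whose generalized steepest descent iterates satisfy

(i) $x^k\to0$ if $\Pi$ halts on input $n$; and

(ii) $\|x^k\|\to\infty$ otherwise.

By Proposition 1, letting $c$ approach $1/\sqrt2$ gives the following consequence.

**Corollary**

For every $\delta>0$, there is a positive definite integer matrix with $\operatorname{asym}(M)<1+\delta$ for which convergence from a given integer starting point is undecidable.

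Row or column scaling by the diagonal does not affect the iterates for these matrices. Nor are the systems themselves difficult: the Jacobi method reduces the error by the factor $c$ at every step.

Sections 3–5 prove Theorem 1.

## 3. SMOOTH SYSTEMS THAT EXECUTE A COUNTER PROGRAM

We store numbers in the logarithms of very small variables. Near a rest point these logarithms move at almost constant speeds, and when a variable ceases to be small, it drives the system to another rest point. This combines computation by piecewise constant derivatives (Asarin, Maler and Pnueli [1995]) with robust heteroclinic connections (Guckenheimer and Holmes [1988], Ashwin and Postlethwaite [2013]).

### 3.1 States and Registers

We use four real registers. Between instructions,

$$X_1=(2n_1+1)L,\qquad X_2=(2n_2+1)L,\qquad X_3=L,\qquad X_4=0.$$

In a *state* $s$, register $i$ moves at speed $\gamma_{si}$ until some register, the *exit*, reaches zero. Each operation below passes through two states, and the second always has exit $X_4$. Unlisted speeds are zero.

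| Operation | Speeds in first state | Exit | Speeds in second state |
|---|---|---|---|
| increment $n_j$ | $X_3:-1,\ X_4:1,\ X_j:2$ | $X_3$ | $X_4:-1,\ X_3:1$ |
| test and decrement $n_j$ | $X_3:-1,\ X_4:1,\ X_j:-2$ | $X_3$ (if $n_j>0$) | $X_4:-1,\ X_3:1$ |
| | | $X_j$ (if $n_j=0$) | $X_4:-1,\ X_3:1,\ X_j:2$ |
| double $X_i$ | $X_i:-1,\ X_4:1$ | $X_i$ | $X_4:-1,\ X_i:2$ |

Replace each instruction of $\Pi$ by its operation, followed by doublings of $X_1,X_2,X_3$. In the halting state all speeds are $1$. We obtain finitely many states and *transitions* $(s,i,s')$, where $i$ is the exit. Each transition has $\gamma_{si}<0<\gamma_{s'i}$, and two exits of the same state have different speeds.

A *discrete system* has the form

$$y^+=\Phi(y,w),\qquad w_i^+=w_i\exp g_i(y,w)\quad(i=1,\dots,4),$$

and has an output $g_0(y,w)$. The functions are smooth on a relatively open subset of $R^m\times R^4_+$. A *continuous system* has instead $\dot y=V(y,w)$ and $\dot w_i=w_ig_i(y,w)$. We call $g=(g_0,\dots,g_4)$ the *rates*.

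A system *realizes* $\Pi$ if there are $h>0$ and points $y_s$ with the following properties.

(R1) Each $y_s$ is a linearly stable rest point of the system restricted to $w=0$.

(R2) $g_i(y_s,0)=-h\gamma_{si}$ for $i=1,\dots,4$. The output $g_0(y_s,0)$ is negative in the halting state and positive in all others.

(R3) For each transition $(s,i,s')$, every orbit that starts sufficiently near $(y_s,0)$, with $w_i>0$ and the other $w_j=0$, converges to $(y_{s'},0)$.

For continuous systems we also require the $y_s$ to be affinely independent. Properties (R1)–(R3) are unaffected by smooth changes of the coordinates $y$ and by positive rescaling of the $w_i$.

**Lemma 1**

Let a discrete system realize $\Pi$, with initial state $s_0$, and put $X_i=-h^{-1}\log w_i$. There are integers $K,K_0$, a number $e_0>0$ and a neighborhood $E$ of $y_{s_0}$ with the following property. Let $L_0=K(n+1)$. Start with $y\in E$ and with $X$ within one, in each coordinate, of

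$$((2n+1)L_0,\ L_0,\ L_0,\ K_0).$$

Allow errors of size $e_02^{-k}$ in $y$ and $\log w$ at step $k$. Then the sequence stays in a compact subset of the domain that is independent of $n$. The sum of its outputs tends to $-\infty$ if $\Pi$ halts on $n$, and to $+\infty$ otherwise.

**Proof**

Constants in this proof do not depend on $n$ or $K$. Choose a small closed ball $E_s$ about $y_s$ in a norm for which $D_y\Phi$ is a contraction. Then choose a small $a>0$, and put $a'=e^{3h}a$. We may assume that on $E_s\times[0,a']^4$:

- $\Phi$ takes values in the interior of $E_s$, and $|\Phi-y_s|\le\kappa|y-y_s|+C|w|$ with $\kappa<1$;
- $|g_i+h\gamma_{si}|<h/4$ for $i\ge1$, and $g_0$ does not vanish;
- the points are near enough to $(y_s,0)$ for (R3) to apply.

Take $K_0$ so large that initially $w_4<a$. A *visit* to $s$ begins with $y\in E_s$ and all $w_i<a$. It ends when some $w_i\ge a$. Summing the first estimate over a visit gives $\sum|y^k-y_s|=O(1+\sum|w^k|)$. Hence, $k$ steps into the visit,

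$$X_i(k)=X_i(0)+\gamma_{si}k+O\Big(1+\sum_{j<k}|w^j|\Big).\tag{1}$$

Suppose a nonhalting visit begins with all registers at most $L^2$, and with those of speed zero at least $L/4$, where $L$ is large. Each $w_i$ with $\gamma_{si}\neq0$ changes geometrically, so it contributes $O(1)$ to the sum. The visit lasts $O(L^2)$ steps. While the remaining registers exceed $L/8$, they contribute $O(L^2e^{-hL/8})$, and (1) then keeps them above $L/8$. Thus the error in (1) is $O(1)$.

Next consider a transition $(s,i,s')$. In the face where only $w_i$ may be nonzero, $(y_{s'},0)$ is linearly stable. By (R3) and compactness, a fixed number of steps carries $E_s\times[a,a']$ into $\operatorname{int}E_{s'}\times(0,a)$. By continuity, a visit to $s'$ still begins after these steps if the other registers are large and $e_0$ is small. The registers change by $O(1)$ in the meantime.

We claim that instruction number $t$ begins with the correct state and with

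$$X_4=O(1),\qquad L:=X_3\ge\tfrac12(3/2)^tL_0,\qquad |X_j/L-(2n_j+1)|\le\tfrac14.\tag{2}$$

Assume (2), and note that $n_j\le n+t$. For large $K$, the table shows that each of the next eight visits satisfies the hypotheses above and takes the correct exit, with all other registers then at least $L/3$. In particular, testing a zero counter ends at a time between $3L/8-O(1)$ and $5L/8+O(1)$, while testing a positive counter leaves $X_j\ge3L/4-O(1)$.

These visits replace $L$ by $2L+O(1)$. They change the last error in (2) by $O((n+t+1)/L)$. The initial error and all these changes total $O(1/K)$, so (2) follows by induction when $K$ is large.

If $\Pi$ halts, the last visit never ends, and its outputs are bounded above by a negative constant. Otherwise, outputs during visits are bounded below by a positive constant, the lengths of the visits tend to infinity, and each transition contributes $O(1)$. □

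### 3.2 Perturbing a Realization

The next lemma is a form of the classical fast–slow reduction, with a correction $\tau$ that keeps (R2) exact. In its statement, $O(\eta^j)$ means $\eta^j$ times a function that is smooth in all variables and parameters, up to $\eta=0$, on any fixed compact set.

**Lemma 2**

(a) Properties (R1) and (R3), and the signs of the outputs in (R2), persist under perturbations of a realization that are $C^1$-small on a sufficiently large compact set. The rest points move continuously.

(b) Let a continuous system $(V,g)$ realize $\Pi$. Consider discrete systems in the variables $(f,y,w)$, depending smoothly on an affine map $\tau:R^m\to R^4$, of the form

$$f^+=Af+b(y,w)+O(\eta),\qquad y^+=y+\eta\bar V(f,y,w)+O(\eta^2),$$

with rates $\eta\bar g(f,y,w)+O(\eta^2)$. Assume that $A$ has spectral radius less than one, and that

$$\bar V=V,\qquad \bar g=g+(0,\tau(y))\qquad\text{when } f=(I-A)^{-1}b.$$

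Then for each small $\eta>0$, some $\tau$ of order $\eta$ makes the system realize $\Pi$. The orbits in (R3) can be confined to a compact set independent of $\eta$.

The same conclusion holds for continuous systems $\dot f=-f+b+O(\eta)$, $\dot y=\eta\bar V+O(\eta^2)$, with the assumption imposed at $f=b$.

**Proof**

We begin with (b). Replacing $f$ by $f-(I-A)^{-1}b(y,w)$, we may assume $b=0$. Use a norm in which $A$ is a contraction.

The implicit function theorem, applied to $(I-A)f=O(\eta)$ and $\bar V=O(\eta)$ at $w=0$, gives rest points $(O(\eta),y_s+O(\eta))$ that depend continuously on $\tau$. By affine independence, we can let $\tau$ depend linearly on prescribed values $t_s=\tau(y_s)$. The four register rates at the new rest point are then $\eta(-h\gamma_s+t_s+O(\eta))$. Brouwer's theorem gives values $t_s=O(\eta)$ that cancel all the remainders simultaneously. This proves (R2), with $\eta h$ in place of $h$.

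While $Y=(y,w)$ remains in a fixed compact set, the bound $|f|\le C\eta$ is preserved for large $C$. Under this bound, $Y$ takes Euler steps of length $\eta$ for the given continuous system, with errors $O(\eta^2)$.

Consider a linearly stable rest point of that system within an invariant face of $\{w\ge0\}$. Choose a small Lyapunov ellipsoid $E'$ about it. The set $\{|f|\le C\eta,\ Y\in E'\}$ is mapped into itself. On this set, $\partial Y^+/\partial Y$ has norm at most $1-c_1\eta$ for some $c_1>0$, while $\partial f^+/\partial f=A+O(\eta)$ and the two mixed blocks are $O(\eta)$. The map is therefore a contraction in the norm $|Y|+\sqrt\eta\,|f|$. Taking the face $w=0$ proves (R1).

For (R3), work in the face of $w_i$, with $E'$ centered at $(y_{s'},0)$. Choose a small Lyapunov ellipsoid $E$ about $y_s$, and then a small $a>0$. For $w_i\le2a$, the field $V$ points strictly into $E$, and $g_i>0$ on $E$. An orbit that starts near the new rest point with $w_i>0$ therefore reaches $E\times[a,2a]$. The given flow carries this compact set into the interior of $E'$ in a fixed time. For small $\eta$ the Euler steps do so as well, and the contraction completes the proof.

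For continuous systems, apply this argument to the time-one map. For (a), the same three stages apply without $f$: growth of $w_i$ near $y_s$, a passage of bounded duration, and contraction near $y_{s'}$. Each persists under $C^1$-small perturbations, as do linear stability and strict signs. □

### 3.3 Realizations with a Prescribed Nonlinearity

We now produce realizations of increasingly special form. Obtaining prescribed dynamics as the slow part of a rigid system follows the approach of Poláčik [1991] and Vakulenko [2000].

**Lemma 3**

There is an $m$ such that, for every choice of four signs, $\Pi$ is realized by a system

$$\dot y=V(y)+\sum_i\pm w_iv,\qquad y\in R^m,\tag{3}$$

in which $v$ is constant, $V$ is a polynomial of degree at most two, and the rates are affine functions of $y$.

**Proof**

We first allow $V$ and $g$ to be smooth functions of $y$. In a space of dimension at least three, take affinely independent points $y_s$ with disjoint closed unit balls. Let $v=(1,\dots,1)$ and $D=\operatorname{diag}(1,2,3,\dots)$. On the ball about $y_s$, let $V=-D(y-y_s)$, and let $g$ be a constant satisfying (R2) with $h=1$.

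For a transition $(s,i,s')$, put $\gamma=-\gamma_{si}$. The solution

$$w_i=e^{\gamma t},\qquad y=y_s\pm e^{\gamma t}(\gamma I+D)^{-1}v$$

leaves the first ball along a ray. Different exits of $s$ give different rays. A solution that starts on the boundary of the second ball with sufficiently small $w_i>0$ enters that ball and converges to $(y_{s'},0)$. Choose distinct entry points for distinct transitions.

Join each outgoing curve smoothly to its incoming curve by a regular embedded arc $y(t)$ outside the balls, keeping the arcs disjoint. Interpolate $w_i(t)>0$ smoothly. Along the arc define $V=\dot y\mp w_iv$ and $g_i=\dot w_i/w_i$. Near its ends these definitions agree with the formulas used on the balls, so a partition of unity extends $V$ and $g$ to the whole space.

Each transition now has a connecting orbit, which lies in the open basin of $(y_{s'},0)$ in the face of $w_i$. Inside the first ball, any orbit with $w_i>0$ differs from the ray solution with the same $w_i$ by a decaying term $e^{-Dt}y'$. This proves (R3).

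By Lemma 2(a), we can replace $V$ and $g$ by $C^1$-close polynomials with the same values at the $y_s$. Suppose that their degrees are at most $2k$. Write them as polynomials $\bar V,\bar g$ of degree at most $k$ in $y$ and $f=y\otimes y$. By Lemma 2(b), the system

$$\dot f=-f+y\otimes y,\qquad \dot y=\eta\Big(\bar V(f,y)+\sum_i\pm w_iv\Big),$$

with rates $\eta(\bar g+(0,\tau))$, realizes $\Pi$ for suitable $\eta$ and $\tau$. It again has the form (3). Its field has degree at most $\max(k,2)$, and its rates have degree at most $k$. Repeat until $k=1$. Finally, append equations $\dot y_j=-y_j$ to equalize the dimensions for the sixteen choices of signs. □

From now on, fix $d=(m+2)^2$. We regard $\mathbb C^d$ as a real vector space.

**Lemma 4**

Let $Q_1,\dots,Q_d:\mathbb C\to\mathbb C^d\times R^5$ be homogeneous real quadratic maps, and let $\tilde v_1,\dots,\tilde v_4\in\mathbb C^d\times R^5$. Write $a_l$ and $v_i$ for the $\mathbb C^d$ components of $Q_l(1)$ and $\tilde v_i$. Assume that the $a_l$ are linearly independent and that each $v_i\ne0$. Then, for some real affine map $\mathcal A$, the system

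$$\big((\dot z_l/z_l)_{l},\ g\big)=\mathcal A(z)+\sum_lQ_l(z_l)+\sum_iw_i\tilde v_i\tag{4}$$

realizes $\Pi$.

**Proof**

Choose a linear functional $\varphi$ that is nonzero at every $v_i$. Take the system (3) with the signs of the $\varphi(v_i)$. Split its field as $V=V_1+V_2$, with $V_1$ affine and $V_2$ homogeneous quadratic.

The span $S$ of all the $a_l$ and $v_i$ has codimension at least $d-4\ge2m$. We can therefore choose, one at a time, vectors in $m$ distinct coordinate planes of $\mathbb C^d$ that are independent modulo $S$. Number these planes $1,\dots,m$, and write the nonzero entry of the $l$th vector as $1/z_l^*$. Put $z_l^*=1$ for $l>m$.

Let $S_0=\operatorname{span}(v_1,\dots,v_4,a_1,\dots,a_m)$. Select $m(m+1)/2$ further indices whose vectors $a_l$ are independent modulo $S_0$. Define linear forms $\ell_l$ on $R^m$ as follows. For $l\le m$, let $\ell_l=y_l$. Assign the forms $t(y_i+y_j)$, $i\le j$, to the selected indices. Let the other forms be zero. For small $t>0$, the map

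$$\iota y=(\ell_l(y)/z_l^*)_l$$

is injective, and its range meets $S$ only at zero.

The squares of the selected forms are a basis for the quadratic forms on $R^m$. Hence there is a linear map $\pi:\mathbb C^d\to R^m$ with

$$\pi=\varphi(\cdot)v\ \text{ on }S_0,\qquad \sum_l\ell_l(y)^2\,\pi a_l=V_2(y),\qquad \pi\iota=I.$$

Introduce coordinates $y\in R^m$, $f\in\ker\pi$ and $\tilde w$ by

$$z_l=z_l^*(1+\xi_l),\qquad \xi=\eta\,\iota y+\eta^2f,\qquad w_i=\eta^2\tilde w_i/|\varphi(v_i)|.$$

By changing $\mathcal A$, we may replace $Q_l(z_l)$ in (4) with $Q_l(z_l-z_l^*)=\eta^2\ell_l(y)^2Q_l(1)+O(\eta^3)$. Now take

$$\mathcal A=\big(-\eta^2f+\eta^2\iota V_1(y),\ \ \eta[g(y)+(0,\tau(y))]\big),$$

where $g(y)$ denotes the rates of (3). This map is affine in $z$. It gives

$$\dot\xi=\eta^2\Big[-f+\iota V_1(y)+\sum_l\ell_l(y)^2a_l+\sum_i\frac{\tilde w_iv_i}{|\varphi(v_i)|}+O(\eta)\Big].$$

Applying $\pi$ and $I-\iota\pi$ yields

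$$\dot y=\eta\Big(V(y)+\sum_i\pm\tilde w_iv\Big)+O(\eta^2),\qquad \dot f=-f+b(y,\tilde w)+O(\eta).$$

The rates are $\eta[g+(0,\tau)]+O(\eta^2)$, so Lemma 2(b) applies. □

## 4. THE GENERALIZED STEEPEST DESCENT ALGORITHM AS A REALIZATION

We first construct an attracting cycle of residual directions. We then attach eigencomponents of small amplitude, whose growth or decay over one cycle obeys (4).

### 4.1 Coordinates

Let $P=4q-1$ and $\omega=e^{2\pi\sqrt{-1}/P}$. Since $2c>\sqrt2$, we can fix $q\ge3d+20$ so that

$$|\omega^j-1|<2c\qquad\text{for }|j|\le q+d+4.\tag{5}$$

The *core* indices are $J_0=\{-q,\dots,q\}$. The *control* indices are $q+1,\dots,q+d$, and the *register* indices are $q+d+1,\dots,q+d+4$. For a symmetric index set $J$, define the real vector space

$$\mathcal V_J=\{r\in\mathbb C^J:r_{-j}=\bar r_j\},$$

and write $\mathcal V_0=\mathcal V_{J_0}$. We also use an auxiliary index $*$, with $-*=*$.

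Residuals will have coordinates $r_j$ for $|j|\le q+d+4$. We choose separately an inner product $G$ and an operator

$$M=N-\zeta_*I,\qquad (Nr)_j=\zeta_jr_j,\qquad \zeta_{-j}=\bar\zeta_j.$$

In a $G$-orthonormal basis, $M$ is an ordinary real matrix. One step of the algorithm is

$$r_j^+=\frac{\zeta_j-\nu}{\zeta_*-\nu}\,r_j,\qquad \nu=\frac{G(r,Nr)}{G(r,r)}.\tag{6}$$

When computing $\nu$ we may omit the common denominator $\zeta_*-\nu$ from the residuals.

If $\zeta_j=\omega^j$, $\zeta_*=-1$ and $G$ is a weighted sum of the $|r_j|^2$, then (5) gives

$$\|M-2I\|_G<2c.\tag{7}$$

Each modification below can be made arbitrarily small, and we take it small enough to preserve (7). In particular, $M$ remains positive definite.

A *signal* is a vector indexed by $k=0,\dots,P-1$. The signal $(\omega^{jk})_k$ has *frequency* $j$ modulo $P$.

### 4.2 An Attracting Cycle

For now we work in $\mathcal V_0$, with $\zeta_j=\omega^j$. The numbers $c_j=\cos(2\pi j/P)$, $j\in J_0$, take both signs. Choose positive weights $\mu_j=\mu_{-j}$ with $\sum\mu_j=1$ and $\sum\mu_jc_j=0$. Define

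$$B(r)=\operatorname{Re}\Big[\sum_{j=1}^{q-1}(r_{j-1}r_{j+1}-r_j^2)+(r_{-1}r_2-r_0r_1)+(r_q^2-r_{-q}r_{1-q})\Big].$$

Because $P$ is odd, no sum $\omega^i+\omega^j$ vanishes. The map $G\mapsto G(r,Nr)$ is therefore a bijection from symmetric bilinear forms to quadratic forms. For small $\beta>0$, there is thus an inner product near $\sum\mu_j|r_j|^2$ with

$$G(r,Nr)=\sum_j\mu_jc_j|r_j|^2+\beta B(r).\tag{8}$$

This form vanishes at each vector $(\omega^{jk})_j$. These vectors give a cycle of directions with $\nu=0$.

We next make the steplength vary along the cycle. For $u\in R^P$ and small $\varepsilon$, let $p(z)=\prod_k(z-\varepsilon u_k)$. For every integer index $j$, let $\zeta_j$ be the root of $p=1$ near $\omega^j$. Let $\zeta_*$ be the root of $p=-1$ near $-1$. Put

$$e_j^k=\prod_{i<k}(\zeta_j-\varepsilon u_i),\qquad e^k=(e_j^k)_{j\in J_0}.$$

Then $e^P=e^0=(1,\dots,1)$. The $P$ linear conditions $G(e^k,e^{k+1})=0$ on $G$ are independent at $\varepsilon=0$, since every residue modulo $P$ is a sum of two core indices. They therefore have a solution $G_\varepsilon$ that tends to the inner product in (8). For $G_\varepsilon$, the vectors $e^k$ give a cycle with $\nu_k=\varepsilon u_k$.

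To linearize about this cycle, define $F:\mathcal V_0\to R^P$ by

$$(Fx)_k=\frac{d}{dt}\Big|_{t=0}G_\varepsilon\big(r,(N-\varepsilon u_k)r\big),\qquad r_j=e_j^k\exp(tx_j).$$

Start at $(\exp x_j)_j$, and suppose that a small term $\sigma_k$ is added to $G_\varepsilon(r,(N-\varepsilon u_k)r)$ at step $k$. To first order, the deviations $\delta_k=\nu_k-\varepsilon u_k$ satisfy

$$G_\varepsilon(e^k,e^k)\,\delta_k=(Fx)_k+\sigma_k-\sum_{i<k}\delta_i\,\big(F[(\zeta_j-\varepsilon u_i)^{-1}]_j\big)_k.\tag{9}$$

Thus $\delta=H(Fx+\sigma)$ for an invertible triangular matrix $H$. The corresponding change in $\log\prod_k(\zeta_j-\nu_k)$, for any index including $*$, is

$$(\Lambda\delta)_j=-\sum_k\frac{\delta_k}{\zeta_j-\varepsilon u_k}.$$

As $\varepsilon\to0$, the maps $F$ and $H$ have limits $F_0$ and $H_0$ that do not depend on $u$. We need two facts about these limits.

*Fact 1. The range of $F_0$ uses only the frequencies $\pm1$ and $2j$, $|j|\le q$. If $F_0x$ is a constant signal, then $x$ is constant and $F_0x=0$.*

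The first assertion follows by differentiating (8). The listed frequencies are distinct. If all nonzero frequencies vanish, then

$$x_{j-1}+x_{j+1}=2x_j\ \ (0<|j|<q),\qquad x_{-1}+x_2=x_0+x_1,\qquad 2x_q=x_{-q}+x_{1-q}.$$

The first two sets of equations make $x_j$ affine in $j$. The last says that $P$ times its slope is zero. Constants lie in the kernel by homogeneity.

*Fact 2. If $\beta$ is small and $x=(\omega^{-j})_j$, then the entries of $H_0F_0x$ have sum in $(0,2)$.*

Put $\phi_k=(F_0x)_k/G(e^k,e^k)$. Equation (9) becomes $\delta_k=\phi_k(1-\sum_{i<k}\delta_i)$, so $1-\sum\delta_k=\prod(1-\phi_k)$. At $\beta=0$, every $\phi_k$ equals $2\sum\mu_jc_j^2\in(0,2)$, and the fact follows by continuity.

Fix such a $\beta>0$. The next lemma lets us choose $u$.

**Lemma 5**

Let $C$ be a real or complex $P\times K$ matrix of rank $K$ whose first column has nonzero sum. Let $U$ be the $K\times P$ matrix with entries $U_{\alpha k}=u_k^{\alpha-1}$. Then no leading principal minor $\Delta_\alpha(u)$ of $UC$ vanishes identically. If $C$ is real, some $u$ makes $\Delta_2,\dots,\Delta_K$ positive.

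**Proof**

Form a $K\times K$ matrix whose first row is the sum of the rows of $C$, and whose remaining rows are rows $k_1,\dots,k_{K-1}$ of $C$. Since the first $\alpha$ columns of $C$ have rank $\alpha$, we can choose these rows successively so that all leading minors $D_\alpha$ are nonzero.

Set $u_{k_i}=s_it^i$ with $s_i=\pm1$, and set the other entries of $u$ to zero. By the Cauchy–Binet and Vandermonde formulas, the term of lowest order in $t$ in $\Delta_\alpha$ is

$$(-1)^{\binom{\alpha-1}{2}}D_\alpha\prod_{i<\alpha}(s_it^i)^{\alpha-i}.$$

It is nonzero, and $s_{\alpha-1}$ occurs to the first power. In the real case, choose the signs successively and take $t>0$ small. □

**Lemma 6**

For a suitable $u$ and all small $\varepsilon>0$, the following statements hold.

(i) On $\mathcal V_0$ modulo constants, $I+\Lambda HF$ has spectral radius less than one.

Consequently each signal $\sigma$ determines $f(\sigma)\in\mathcal V_0$, uniquely modulo constants, such that $\Lambda H(Ff(\sigma)+\sigma)$ is constant on $J_0$. Subtract this constant. Let $\mathcal R\sigma\in\mathbb C^{d+4}\times R$ consist of the resulting control, register and $*$ components, and let $\mathcal R'\sigma$ consist of the control components.

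(ii) For each control index $l$, every real linear map $\mathbb C\to\mathbb C^{d+4}\times R$ has the form

$$z\mapsto\mathcal R\Big(\operatorname{Re}\big\{z\,[e_l^k\,b(e^{k+1})+e_l^{k+1}\,b(e^k)]\big\}\Big)_k$$

for some real linear $b:\mathcal V_0\to\mathbb C$.

(iii) The $d$ vectors $\mathcal R'(\operatorname{Re}\{e_l^ke_l^{k+1}\})_k$, with $l$ a control index, are linearly independent. For each register index $j$, the vector $\mathcal R'(\operatorname{Re}\{\bar e_j^{\,k}e_j^{k+1}\})_k$ is nonzero.

**Proof**

For a symmetric index set $J$, the vectors $(\zeta_j^{-\alpha})_{j\in J}$, $1\le\alpha<|J|$, form a basis of $\mathcal V_J$ modulo constants. Expanding $(\zeta_j-\varepsilon u_k)^{-1}$ in a geometric series shows that, in this basis,

$$\Lambda=-\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{|J|-2})\,(U+O(\varepsilon)),\tag{10}$$

where $U$ has $|J|-1$ rows.

(i) Let $C$ have the columns $H_0F_0(\omega^{-j\alpha})_j$ for $\alpha=1,\dots,2q$. By Facts 1 and 2, it has full column rank and $0<\Delta_1<2$. Lemma 5 provides a nonempty open set of $u$ on which all $\Delta_\alpha>0$.

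We now use the graded scaling argument of Fisher and Fuller [1958]. By (10), the principal minors of order $\alpha$ of $-\Lambda HF$ have sum $\varepsilon^{\alpha(\alpha-1)/2}(\Delta_\alpha+o(1))$. Its eigenvalues are therefore

$$\varepsilon^{\alpha-1}(\Delta_\alpha/\Delta_{\alpha-1}+o(1)),\qquad \Delta_0=1.$$

This proves (i).

For the other parts, consider $K'$ signals whose limits are independent modulo the range of $F_0$, and suppose $2q+K'<|J|$. Append the images of these limits under $H_0$ to $C$. By Lemma 5 and (10), if $u$ avoids the zeros of one nonzero polynomial, then for small $\varepsilon$ the map

$$(f,\sigma)\mapsto\Lambda H(Ff+\sigma)\in\mathcal V_J/\text{constants}$$

is injective. Here $f$ is taken modulo constants, and $\sigma$ ranges over the span of the signals. Hence the components of their images under $\mathcal R$ that are indexed by $J$ are independent. For complex signals the same holds after complexification. We use this observation finitely often, so a single $u$ in the open set suffices.

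(ii) For $b(r)=r_j$, the bracketed signal tends to $(\omega^j+\omega^l)\omega^{(l+j)k}$. The available frequencies $l+j$ include all odd integers in $[d+2,2q-3]$. There are at least $2d+9$ of these, and none occurs in the range of $F_0$. Apply the observation to $2d+9$ of them, with $J$ the set of all $2q+2d+10$ indices. Their images form a basis of the complexification of the real space $\mathbb C^{d+4}\times R$. Complex combinations of the functionals $r_j$ therefore give every vector $a$ of this complexification. Every real linear map on $\mathbb C$ has the form $z\mapsto\operatorname{Re}(za)$, which proves (ii).

(iii) Take $J=\{j:|j|\le q+d\}$. The first signals tend to nonzero signals of frequencies $\pm2l$. These are distinct and do not occur in the range of $F_0$. Each of the second signals tends to the nonzero constant $\cos(2\pi j/P)$, which lies outside that range by Fact 1. □

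### 4.3 Coupling the Cycle to the Program

Fix $u$ and $\varepsilon$ as in Lemma 6, with $|\varepsilon u_k|$, $|\zeta_0-1|$ and $|\zeta_*+1|$ all less than $1/100$.

Call an inner product on the full residual space *admissible* if each register plane is an orthogonal summand with form $|r_j|^2$. In that case $\nu$ does not depend on the arguments of the register coordinates. Hence $P$ steps of (6) define a discrete system in

$$y=(r_j/r_0)_{1\le j\le q+d},\qquad w_i=|r_{q+d+i}/r_0|^2.\tag{11}$$

Its output is the change in $\log|r_0|$. We restrict its domain by requiring $|\nu|<1/5$ at all $P$ steps.

**Theorem 2**

There are $N$, $\zeta_*$ and an admissible $G$, satisfying (7), for which this system realizes $\Pi$.

**Proof**

Let $r'$ denote the core part of $r$, and let $l$ range over the control indices. Define

$$G(r,r)=G_\varepsilon(r',r')+\sum_l\Big(|r_l|^2+\beta'\operatorname{Re}r_l^2+2\sqrt\eta\operatorname{Re}\{r_lb_l(r')\}\Big)+\sum_{i=1}^4|r_{q+d+i}|^2.$$

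For indices outside the core, including $*$, replace $\zeta_j$ by $\zeta_j+\eta\kappa_j$, where $\kappa_{-j}=\bar\kappa_j$. Use the rescaled coordinates

$$r_j=r_0\exp(\eta f_j)\ \ (j\in J_0),\qquad r_l=\sqrt\eta\,r_0z_l,\qquad |r_{q+d+i}|^2=\eta\,r_0^2w_i.$$

In these coordinates $\nu$ is smooth in $\eta$. Normalize the starting residual by $r_0=1$. At step $k$, the new components add $\eta\sigma_k+O(\eta^2)$ to $G(r,(N-\varepsilon u_k)r)$, where

$$\begin{aligned}\sigma_k={}&\sum_l\operatorname{Re}\big\{z_l[e_l^kb_l(e^{k+1})+e_l^{k+1}b_l(e^k)]\big\}\\&+\sum_l\operatorname{Re}\big\{|z_l|^2\bar e_l^{\,k}e_l^{k+1}+\beta'z_l^2e_l^ke_l^{k+1}\big\}+\sum_iw_i\operatorname{Re}\big\{\bar e_{q+d+i}^{\,k}e_{q+d+i}^{k+1}\big\}.\end{aligned}$$

By (9), modulo constants,

$$f^+=(I+\Lambda HF)f+\Lambda H\sigma+O(\eta).$$

For $j$ outside the core, the quantity

$$\log\frac{\prod_k(\zeta_j+\eta\kappa_j-\nu_k)}{p(\zeta_j)\prod_k(\zeta_0-\nu_k)}$$

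is $O(\eta)$. When $f=f(\sigma)$, it equals

$$\eta\big[(\mathcal R\sigma)_j+\kappa_jp'(\zeta_j)/p(\zeta_j)\big]+O(\eta^2).$$

For a control index, this quantity is the change in $\log z_j$. For a register index, twice its real part is the rate of the corresponding $w_i$. For $j=*$, its negative is the output.

By Lemma 6(i), the system thus has the form required in Lemma 2(b), with slow variable $z$ and a limiting continuous system of the form (4). Since $p'(\zeta_j)\ne0$, the $\kappa_j$ make the constant part of $\mathcal A$ arbitrary. By Lemma 6(ii), the $b_l$ make its linear part arbitrary. We can choose both to depend linearly on $\mathcal A$.

By Lemma 6(iii), the vectors $v_i$ are nonzero. Moreover, the $a_l$ are affine in $\beta'$ with independent leading coefficients, so they are independent for all but finitely many $\beta'$. Fix a small such $\beta'$, choose $\mathcal A$ by Lemma 4, and apply Lemma 2(b). For small $\eta$, inequality (7) holds, and the orbits in (R3) satisfy $|\nu|<1/5$. □

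## 5. INTEGER MATRICES AND DIAGONAL DOMINANCE

### 5.1 Obtaining Rational Entries

We cannot simply round the matrix in Theorem 2, because (R2) consists of exact equations. Instead, we make its entries algebraic and adjoin its algebraic conjugates in such a way that their components die out.

**Theorem 3**

For $1/\sqrt2<c<1$, there is a rational matrix $M$ with $\|M-2I\|<2c$ and the following property. For each $n$, conclusions (i) and (ii) of Theorem 1 hold on an open cone of starting points, and an integer point of this cone can be computed from $n$.

**Proof**

*Algebraic data.* In the coordinates (11), the functions $\Phi$ and $\exp g_i$, $i\ge1$, are rational functions with rational coefficients of $y$, $w$, $N$ and the admissible form $G$. The conditions

$$\Phi(y_s,0)=y_s,\qquad \exp g_i(y_s,0)=\lambda^{-\gamma_{si}}$$

are therefore algebraic equations over $\mathbb Q$ in $N$, $G$, the $y_s$ and $\lambda=e^h$. By the Tarski–Seidenberg transfer principle, real algebraic solutions of such equations are dense in the real solutions (Bochnak, Coste and Roy [1998]). By Lemma 2(a), we may assume that $\lambda$ is algebraic and that $N$ and $G$, as real matrices, have entries in a number field $\mathbb K\subset R$.

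Recall that a number field $\mathbb K$ is dense in $\mathbb K\otimes R$, the product of its real and complex completions. Choose $a\in\mathbb K$ that is positive under the given embedding and negative under every other real embedding. Let $\mathbb K'=\mathbb K(\sqrt a)\subset R$. Every real embedding of $\mathbb K'$ then restricts to the identity on $\mathbb K$.

Let $\mathcal X$ be the space of column vectors over $\mathbb K'$ on which $N$ acts, regarded as a rational vector space. Then $\mathcal X\otimes R$ has one summand for each completion. Identify the summand $W$ of the given embedding with our residual space, and call the sum of the others $W''$.

*A rational inner product.* The form $\operatorname{Tr}_{\mathbb K'/\mathbb Q}(x^TGy)$ is rational and block diagonal. It equals $G$ on every real summand. Adding a large multiple of the standard Hermitian form on the complex summands gives a real, block diagonal, positive definite form $G'$.

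We claim that $G'$ can be approximated by rational forms that equal $G$ exactly on $W$. Decompose $\mathcal X\otimes\mathbb C=\bigoplus_\sigma\mathcal X_\sigma$ according to the embeddings $\sigma$ of $\mathbb K'$. Galois conjugation permutes these summands. Hence the space of symmetric forms that vanish on every $\mathcal X_\sigma\times\mathcal X_\sigma$ is defined over $\mathbb Q$, and its rational points are dense in its real points. The added Hermitian form belongs to this space, since it pairs $\mathcal X_\sigma$ only with $\mathcal X_{\bar\sigma}$ for nonreal $\sigma$. This proves the claim. Fix a close rational approximation $\tilde G$.

*A rational operator.* Choose $t\in\mathbb K'$ close to $1$ in the given embedding and close to $0$ in all others. Choose a rational $\zeta$ close to $\zeta_*$. The operator $M=tN-\zeta I$ on $\mathcal X$ is rational, and $tN$ is close to $N\oplus0$ on $W\oplus W''$. Thus (7) holds for $\tilde G$, and we may assume that $tN$ has norm below $1/20$ on $W''$.

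On $W$, the factor $t$ multiplies every $\nu$ by $t$. It leaves $\Phi$ and $g_1,\dots,g_4$ unchanged. The output changes only slightly, so the system on $W$ still realizes $\Pi$.

Diagonalize $\tilde G$ over $\mathbb Q$, and write each diagonal coefficient as a sum of four rational squares. This embeds $\mathcal X$ rationally and isometrically in a standard Euclidean space. Extend $tN$ by zero on the orthogonal complement, and include that complement in $W''$. We now have a rational matrix $M$ with $\|M-2I\|<2c$.

*Starting points.* Write a residual as $r+r''\in W\oplus W''$, and let $\rho=\|r''\|/|r_0|$. As long as $|\nu|<1/4$, one step multiplies $\rho$ by at most $(0.05+0.25)/0.7<1/2$. On the compact set in Lemma 1, the presence of a small $r''$ changes each $\nu$ by $O(\rho)$. It therefore changes the updates of $y$, $\log w$ and $\log|r_0|$ by $O(\rho)$.

If $\rho$ is initially below a fixed constant, induction shows that the error bounds of Lemma 1 hold forever and that $|\nu|<1/4$ throughout. The norm of the residual is comparable to $|r_0|$, and the errors in $\log|r_0|$ are summable. Lemma 1 now gives (i) and (ii).

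The initial requirements can be expressed as strict polynomial inequalities with real algebraic coefficients, computable from $n$ and finitely many fixed constants. They define a nonempty open cone. A search through the integer vectors therefore finds a point in it. □

### 5.2 Obtaining Diagonal Dominance

The final step uses a finite version of the representation of a strict contraction as part of a shift (compare Rota [1960]).

**Proof of Theorem 1**

Take $M$ from Theorem 3, and choose a rational $c'$ with $\|I-M/2\|<c'<c$. Let $Z=(I-M/2)/c'$, so that $\|Z\|<1$. For large $k$, the linear equation

$$\sum_{i=0}^k(Z^i)^TXZ^i=I$$

has a unique solution. This solution is rational and symmetric, and it tends to the positive definite matrix $I-Z^TZ$ as $k\to\infty$. Using sums of four squares again, write $X=D^TD$, where $D$ is rational and has four times as many rows as columns. Define

$$Ex=(Dx,DZx,\dots,DZ^kx),$$

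$$S(y_0,\dots,y_k)=(y_1,\dots,y_k,\ DZ^{k+1}X^{-1}D^Ty_0).$$

Then $E$ is a rational isometry, and $SE=EZ$. The corner block of $S$ has fixed size and tends to zero. For large $k$, the matrix $S$ therefore has zero diagonal, and its absolute row and column sums are at most one.

Thus $M'=I-c'S$ has unit diagonal and $\operatorname{dom}(M')\le c'$. It is positive definite by Proposition 1. Since $M'E=EM/2$, its iterates from $Ex^0$ are exactly $Ex^k$. Clearing denominators in $M'$ and in $Ex^0$ completes the proof. □

## 6. CONCLUSION

The bounds $\operatorname{asym}(M)<1$ and $\operatorname{dom}(M)<1/\sqrt2$ each guarantee that generalized steepest descent converges. If either bound is raised by any amount, the class of matrices admitted contains one for which no algorithm can tell the convergent starting points from the divergent ones. For that matrix, no computable function of the starting point bounds the number of steps that a convergent run needs to enter the unit ball and stay there. Such a bound would permit a decision for the points of Theorem 1: after the stated number of steps, a divergent run eventually leaves the ball, while a halting computation can be recognized by running $\Pi$.

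These results have three limitations. They concern exact arithmetic, since the registers are stored in extremely small eigencomponents. The order of the matrix is large and depends on $c$, and we have not tried to reduce it. Finally, the starting point is part of the question. We do not know whether one can decide, given $M$ alone, that the algorithm converges from every starting point.
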